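# On consistency of arbitrary nonparametric tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** For four families of quadratic tests, Ermakov described the consistent sequences of alternatives whose $\mathbb L_2$-norm has order $n^{-r}$. Each is the sum of a part from a Besov body, which determines the power, and an orthogonal part that the test does not see. We prove that every sequence of tests in Gaussian white noise has this structure. The Besov body must be enlarged, but the order of its metric entropy does not change. A convex body of this entropy exists for all tests exactly when $r\le 1/3$. For all tests with convex acceptance regions we obtain a necessary and sufficient condition of consistency with an optimal number of linear functionals. The results rest on one inequality: on a ball of radius $\rho$, the power of any test is Lipschitz, up to an exponentially small term, with respect to a maximum of $\exp(\lambda n\rho^2)$ linear functionals. This holds for $\lambda>1/2$ and fails for $\lambda<1/2$. We also treat independent observations, where the critical value is $\lambda=1$.

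## 1. Introduction

Suppose that a signal $f=\sum\theta_j\phi_j$ is observed in Gaussian white noise of level $n^{-1/2}$, or that $n$ independent observations have density $1+f$. We test $f=0$ against alternatives $f_n$ with $\|f_n\|\asymp n^{-r}$, $0<r<1/2$. Put
$$k_n=n^{2-4r},\qquad s=\frac r{2-4r}.$$

The main result of Ermakov [5] describes the consistent sequences $f_n$ for quadratic test statistics satisfying five regularity conditions. Consistency holds if and only if
$$\sum_{j<Ck_n}\theta_{nj}^2>cn^{-2r}\tag{1.1}$$
for some $c,C$ and all large $n$. Equivalently, $f_n$ has an orthogonal component of norm $\asymp n^{-r}$ in a ball of the Besov space $\mathbb B^s_{2\infty}$. This component can be chosen to determine the power up to $\varepsilon$, and the Besov balls are maxisets [5, Theorems 4.1, 4.2, 4.4–4.7]. Versions are given there for kernel, $\chi^2$ and Cramér–von Mises tests, the last with other values of $k_n$ and $s$. The proofs use the limit distributions of these statistics.

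We show that much of this description holds with no assumption on the test.

*On which features of the alternative can the power of an arbitrary test depend?*

On a ball of radius $\rho$, the power is controlled by $\exp(\lambda n\rho^2)$ inner products, known to accuracy $n^{-1/2}$, for any $\lambda>1/2$. Conversely, if $\lambda<1/2$, every family of that many inner products is needed by some test (Theorem 3.1).

*For which tests is there a criterion like (1.1)?*

Up to the value of $c$, condition (1.1) says that one of $\exp(Ck_n)$ linear functionals of $f_n$ is large. Every test with a convex acceptance region has a necessary and sufficient condition of this form, with the same $k_n$. The order $k_n$ cannot be reduced (Theorem 3.2).

*Is an alternative always a smooth part plus an invisible orthogonal part?*

It is. For every sequence of tests, the smooth parts lie in multiples of one compact set whose entropy has the Besov order $\delta^{-1/s}$. This set also has the maximality property of a maxiset (Theorem 4.1). With approximate orthogonality it can be chosen convex for $r\le1/3$. For $r>1/3$ this is impossible in general (Theorem 4.2).

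*What remains true for independent observations?*

The basic inequality holds with critical value $\lambda=1$ (Theorem 5.1), and the decomposition holds when $|f|\le1/4$ (Theorem 5.2). A Kullback–Leibler version covers all tests and needs no bounds on the densities (Theorem 5.3).

Conditions of consistency have since been found for other particular statistics, including the Kolmogorov statistic [6] and $\ell_p$-norms [12]. Another notion of maxiset is studied in [2]. Recent geometric work [1, 11] asks what the best test can do against a given set, whereas here the test is given.

The closest result for arbitrary tests that we know is due to Janssen [10]. He showed that, on a ball of radius $\rho$, the power is almost constant on the orthogonal complement of a subspace of dimension of order $\exp(n\rho^2)$. Theorem 3.1 halves this exponent. More importantly, a ball in such a subspace has entropy exponential in $n^{1-2r}$, while our smooth parts have entropy of order $n^{2-4r}$.

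Several tools are borrowed.

- Lemma A.1 is the Vapnik–Chervonenkis double sampling argument, as used for $\varepsilon$-nets in [9].
- The covers to which we apply it come from perceptron and multiplicative updates, following Zhang [16].
- The idea that exponentially many draws from one law can represent all nearby laws is familiar from channel resolvability [8].
- The decompositions use the increment argument of weak regularity lemmas [7, 15].
- Theorem 3.2 uses Maurey's empirical method [14].

Section 2 contains definitions. Sections 3 and 4 treat white noise, and Section 5 treats independent observations. All proofs are in the Appendix.

The letters $c,C$ denote positive constants, and $\Phi$ is the standard normal distribution function. We write $N(V,\delta)$ for the least number of balls of radius $\delta$ covering $V$. The system $\phi_j$ is an orthonormal basis of $\mathbb L_2(0,1)$, and $E_k$ is the span of $\phi_1,\dots,\phi_k$.

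## 2. Main definitions

### 2.1. Consistency

In the white noise model we observe
$$y_j=\theta_j+n^{-1/2}\xi_j,\qquad j\ge1,$$
where the $\xi_j$ are independent standard normal variables. We identify $f$ with $(\theta_j)$.

A test $K$ is any Borel function of the observations with values in $[0,1]$. Its error probabilities are $\alpha(K)=\mathbf E_0K$ and $\beta(K,f)=1-\mathbf E_fK$.

A sequence $f_n$ is *consistent* for tests $K_n$ if
$$\limsup_{n\to\infty}\,(\alpha(K_n)+\beta(K_n,f_n))<1.$$
It is *inconsistent* if the lower limit of this sum is at least one. In [5] a statistic generates one test for each level, and our results apply to each of these tests.

### 2.2. Dictionaries and enlarged Besov bodies

A *dictionary* is a finite set $D$ of unit vectors. Put
$$\|h\|_D=\max_{u\in D}|\langle h,u\rangle|,$$
with value zero if $D$ is empty.

Let $\mathcal D_1\subset\mathcal D_2\subset\cdots$ be dictionaries with $|\mathcal D_q|\le e^{Cq}$. Let $\Sigma_0=\{0\}$. For $q\ge1$, let $\Sigma_q$ be the union of all subspaces spanned by $E_{q^2}$ and at most $q$ elements of $\mathcal D_q$. We call
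$$U=\{f:\ \operatorname{dist}(f,\Sigma_q)\le(q+1)^{-2s}\ \text{ for all }q\ge0\}$$
an *enlarged Besov body*. If the dictionaries are empty, $U$ lies between two balls of $\mathbb B^s_{2\infty}$.

**Lemma 2.1.** *The set $U$ is compact, $tU\subset U$ for $|t|\le1$, and $U+U\subset2^{1+2s}U$. Moreover,*
$$\log N(U,\delta)\le C\delta^{-1/s},\qquad 0<\delta\le1.\tag{2.1}$$

## 3. Necessary and sufficient conditions of consistency

### 3.1. Arbitrary tests

**Theorem 3.1.**

*i. Let $\lambda>1/2$. There are $C,c$, depending only on $\lambda$, with the following property. For every $n$, every $\rho>0$ and every test $K$, there is a dictionary $D$ with $|D|\le\exp(\lambda n\rho^2)$ such that*
$$|\beta(K,f)-\beta(K,g)|\le C\sqrt n\,\|f-g\|_D+Ce^{-cn\rho^2}\tag{3.1}$$
*whenever $\|f\|,\|g\|\le\rho$.*

*ii. Let $0<\lambda<1/2$. Then statement i is false, even if only $g=0$ is considered. Moreover, there are $\eta,c>0$ such that, for any unit vectors $u_1,\dots,u_M$ with $M\le\exp(\lambda n\rho^2)$, there are a test $K$ and signals $g_j$ of norm $(1-\eta)\rho$ satisfying*
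$$\big|\beta(K,g_j+h)-\Phi(-\sqrt n\,\langle h,u_j\rangle)\big|\le2e^{-cn\rho^2}$$
*for all $j$ and all $\|h\|\le\eta\rho$.*

Apply statement i to tests $K_n$ and any radii with $n\rho_n^2\to\infty$. Every consistent sequence in these balls then satisfies
$$\liminf_{n\to\infty}\sqrt n\,\|f_n\|_{D_n}>0.$$
Within the balls, adding a perturbation $h_n$ with $\sqrt n\|h_n\|_{D_n}\to0$ changes the power by $o(1)$. These are the counterparts, for all tests, of the necessity of (1.1) and of [5, Theorem 4.7].

**Remark 3.1.** The necessity of compactness [5, Theorem 3.1] also follows. Let $V$ be bounded, convex and center-symmetric. Suppose that some test has $\alpha+\beta\le1-\varepsilon$ on $\{f\in V:\|f\|\ge\rho_0\}$. For $f,g\in V$, apply (3.1) with large $\rho$ to $(f-g)/2$ and $0$. If $\|f-g\|_D$ is small enough, then $\|f-g\|<2\rho_0$. Since $D$ is finite, $N(V,2\rho_0)<\infty$.

### 3.2. Tests with convex acceptance regions

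Now let $K$ be the indicator of the complement of a convex Borel set. This class contains the white noise tests of [5], all tests based on seminorms, and their Bonferroni combinations. In finite dimension it contains all admissible tests, up to null sets [3].

**Theorem 3.2.** *There are absolute constants $C,c$ such that the following holds.*

*i. Let $K$ have a convex acceptance region, let $0<\varepsilon<1$, and let $n\rho^2\ge C\log(2/\varepsilon)$. There are $N\le\exp(Cn^2\rho^4/\varepsilon^2)$ nonzero vectors $v_i$ such that, for $\|f\|\le\rho$,*
$$\alpha(K)+\beta(K,f)\le1-2\varepsilon\ \Longrightarrow\ \max_i\langle f,v_i\rangle\ge1\ \Longrightarrow\ \alpha(K)+\beta(K,f)\le1-\varepsilon.\tag{3.2}$$

*ii. For each $\varepsilon\le1/12$ and all sufficiently large $n\rho^2$, there is such a test for which (3.2) requires $N\ge\exp(cn^2\rho^4/\varepsilon^2)$.*

Take $\rho=An^{-r}$ and tests $K_n$ with convex acceptance regions. Let $W_{n,\varepsilon}$ be the union of the rays $\{tv_i/\|v_i\|^2:t\ge1\}$. There are at most $\exp(CA^4k_n/\varepsilon^2)$ of them.

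By (3.2), *a sequence with $\|f_n\|\le An^{-r}$ is consistent if and only if, for some $\varepsilon$ and all large $n$, there is $f_{1n}\in W_{n,\varepsilon}$ such that*
$$\|f_n\|^2=\|f_{1n}\|^2+\|f_n-f_{1n}\|^2 .$$
This extends [5, Theorem 4.5] to all tests with convex acceptance regions.

## 4. Maxisets. Structure of consistent sequences

**Theorem 4.1.** *Let $0<r<1/2$ and let $K_n$ be any sequence of tests. There is an enlarged Besov body $U$ with the following properties.*

*i. For any $A\ge1$ and $0<\varepsilon<1$ there is $\gamma$ such that, for every $n$ and every $f$ with $\|f\|\le An^{-r}$, some $f_1\in\gamma U$ satisfies*
$$\|f\|^2=\|f_1\|^2+\|f-f_1\|^2\tag{4.1}$$
*and*
$$|\beta(K_n,g+f-f_1)-\beta(K_n,g)|\le\varepsilon\quad\text{for all }\ \|g\|\le An^{-r}.\tag{4.2}$$

*ii. Suppose that $f$ belongs to no multiple of $U$. Let $\tilde f_q$ be $f$ minus a best approximation of $f$ from $\Sigma_q$. Then there are $q_i,n_i\to\infty$ such that*
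$$n_i^r\|\tilde f_{q_i}\|\to1,\qquad \alpha(K_{n_i})+\beta(K_{n_i},\tilde f_{q_i})\to1.$$

*The bound (2.1) is optimal: for some sequence of tests, every set with property i has $\log N(U,\delta)\ge c\delta^{-1/s}$ for small $\delta$.*

Taking $g=f_1$ and $g=0$ in (4.2) gives
$$|\beta(K_n,f)-\beta(K_n,f_1)|\le\varepsilon,\qquad \beta(K_n,f-f_1)\ge1-\alpha(K_n)-\varepsilon.\tag{4.3}$$
These are the two inequalities of [5, Theorem 4.6]. Statement ii is the maximality requirement of [5, Section 2.4], with $\Sigma_q$ in place of linear subspaces.

**Remark 4.1.** If $K_n$ uses only the first $O(k_n)$ coordinates, the construction gives $\mathcal D_q\subset E_{Cq^2}$. Then $U$ is equivalent to an ordinary Besov ball. In general the dictionary is obtained by random sampling and has no closed form.

Two features of [5] cannot extend to all tests. A constant test is consistent nowhere on $U$. A test based on one coordinate detects components of order $n^{-1/2}$, so we cannot require $\|f_1\|\ge cn^{-r}$.

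The maxisets of [5] are convex. The next theorem shows when convexity can be retained.

**Theorem 4.2.**

*i. Let $r\le1/3$. For any tests $K_n$, there is a compact convex center-symmetric set satisfying (2.1) and statement i of Theorem 4.1, with (4.1) holding up to an error $\varepsilon n^{-2r}$.*

*ii. Let $r>1/3$. There are tests $K_n$ for which no such set exists, even if (4.1) is dropped and (4.2) is required only for $g=0$.*

## 5. Independent observations

Let $X_1,\dots,X_n$ be independent with density $1+f$ on $(0,1)$.

**Theorem 5.1.** *Let $\lambda>1$ and $0<a\le1$. There are $C,c$, depending only on $\lambda$ and $a$, with the following property. For every $n$, $\rho$ and test $K$, there is a dictionary $D$ with $|D|\le n\exp(\lambda n\rho^2)$ such that (3.1) holds for all densities $1+f$, $1+g$ with $\|f\|,\|g\|\le\rho$ and $1+g\ge a$.*

*For $\lambda<1$ this is false, even with $g=0$ and $\rho=n^{-r}$.*

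With $g=0$, the necessary condition of Section 3.1 follows for all square integrable densities.

For the decomposition, [5] assumes that its two parts define densities (condition B there). In the next theorem this is part of the conclusion.

**Theorem 5.2.** *Let $0<\varepsilon<1$ and $n\rho^2\ge C\log(2n/\varepsilon)$, with $C$ a large absolute constant. For every test $K_n$ there is a union $W$ of at most $\exp(Cn^2\rho^4/\varepsilon^2)$ lines with the following property. If $\int f=0$, $|f|\le1/4$ and $\|f\|\le\rho$, then there is $f_1\in W$ such that $1+f_1$ and $1+f-f_1$ are densities and (4.1), (4.3) hold.*

Finally, let the observations take values in any standard Borel space, and let $P_0$ be their law under the hypothesis. Write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Theorem 5.3.** *Let $0<\varepsilon<1$ and $d\ge\log(3n/\varepsilon)$. For every test $K$, there are a set $\mathcal Q$ of at most $\exp(Cd^2/\varepsilon^2)$ probability measures and penalties $\pi(Q)\ge0$ with the following property. If $n\,\mathrm{KL}(P\|P_0)\le d$, then every $Q\in\mathcal Q$ minimizing $\mathrm{KL}(P\|Q)+\pi(Q)$ satisfies*
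$$|\beta(K,P)-\beta(K,Q)|\le\varepsilon.$$
*The constant $C$ is absolute.*

The minimizer is found by comparing the affine functionals
$$P\mapsto\int\log(dQ/dP_0)\,dP-\pi(Q).$$
Since $\mathrm{KL}(P\|P_0)\le\|f\|^2$, the choice $d=A^2n^{1-2r}$ covers all densities with $\|f\|\le An^{-r}$. It again gives $\exp(CA^4k_n/\varepsilon^2)$ functionals.

Thus, for arbitrary tests, such a sequence $P_n$ is consistent if and only if, for some $\varepsilon$, the selected measures satisfy $\alpha(K_n)+\beta(K_n,Q_n)\le1-2\varepsilon$ for all large $n$.

## Appendix A. Proof of Theorems

### A.1. Auxiliary lemmas

**Lemma A.1.** *Let $\mathcal F$ be a class of measurable functions on a probability space $(\Omega,\mu)$. Assume that each is a pointwise limit of a sequence from a fixed countable subclass. Let $J\ge1$. Suppose that the restriction of $\mathcal F$ to any $N$ points has a $\delta$-net in the maximum norm with at most $(2N+1)^J$ elements.*

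*Then, for $0<p<1$, there are $M\le CJp^{-1}\log(2J/p)$ points $\omega_j$ such that*
$$\mu\{F>\max_jF(\omega_j)+2\delta\}\le p\qquad\text{for all }F\in\mathcal F.$$

*Proof.* By Fatou's lemma we may assume that $\mathcal F$ is countable. Draw two independent samples of size $M\ge8/p$ from $\mu$.

Suppose that the first sample fails for some $F$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $pM/2$ points of the second sample satisfy $F>\max_jF(\omega_j)+2\delta$.

Generate the two samples by drawing $2M$ points and splitting them at random. Fix a $\delta$-net on these points before the split. On the event just described, some element of the net takes its $\lceil pM/2\rceil$ largest values on the second sample. For a fixed element, with ties broken by index, this has probability at most $2^{-pM/2}$.

Hence the first sample fails with probability at most $2(4M+1)^J2^{-pM/2}$. This is less than one for some $M$ of the stated order. ∎

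**Lemma A.2.** *Let $0<\lambda'<\lambda$, $c=(\lambda-\lambda')/4$ and $R\ge R_0(\lambda,\lambda')$. For every Borel probability measure $\mu$ on the unit ball of a separable Hilbert space, there is a dictionary $D$ with $|D|\le e^{\lambda R^2}$ such that, for all $v$,*
$$\mu\big\{u:\ |\langle u,v\rangle|>\|v\|_D+2e^{-cR^2}\|v\|\big\}\le e^{-\lambda'R^2}.\tag{A.1}$$

*Proof.* Consider the functions $u\mapsto|\langle u,v\rangle|$ with $\|v\|\le1$, and put $\delta=e^{-cR^2}$.

Given $v$ and points $u_1,\dots,u_N$ of the ball, start with $w=0$. While $|\langle v-w,u_i\rangle|>\delta$ for some $i$, add $\pm\delta u_i$ to $w$, using the sign of this inner product. Each step lowers $\|v-w\|^2$ by more than $\delta^2$. So there are at most $\delta^{-2}$ steps and at most $(2N+1)^{\delta^{-2}}$ possible results.

Apply Lemma A.1 with $J=\delta^{-2}$ and $p=e^{-\lambda'R^2}$. For large $R$ it gives at most
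$$C(1+\lambda R^2)e^{(\lambda+\lambda')R^2/2}\le e^{\lambda R^2}$$
points. Delete the zero vectors and normalize the others. ∎

*Proof of Lemma 2.1.* The sets $\Sigma_q$ are increasing and invariant under multiplication by scalars, and $\Sigma_q+\Sigma_q\subset\Sigma_{2q}$. This gives both inclusions. The set $U$ is closed, so it remains to prove (2.1).

The set $\Sigma_q$ is a union of at most $e^{Cq^2}$ subspaces of dimension at most $2q^2$. Hence, for $\eta\le1$, its elements of norm at most $b$ have a $b\eta$-net of log-cardinality at most $Cq^2\log(3/\eta)$.

For $f\in U$, let $g_i$ be a best approximation from $\Sigma_{2^i-1}$. Then $g_0=0$ and $\|f-g_i\|\le2^{-2si}$. The difference $g_i-g_{i-1}$ lies in $\Sigma_{2^{i+1}}$ and has norm at most $2^{1+2s}2^{-2si}$.

For $1\le i\le I$, approximate this difference to accuracy $2^{i-I}2^{-2sI}$. Summing gives a $3\cdot2^{-2sI}$-net of $U$ of log-cardinality at most
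$$C\sum_{i\le I}4^i(I-i+1)\le C4^I.\qquad∎$$

### A.2. Proof of Theorems of Section 3

Multiplying the observations by $\sqrt n$, we assume that $n=1$ and write $R$ for the radius. We abbreviate $\beta(K,f)$ to $\beta(f)$.

*Proof of Theorem 3.1, i.* Choose $\lambda'\in(1/2,\lambda)$. Then choose $t\in(0,1)$ so small that
$$c_1=t\Big(\frac{\lambda'}{1+t}-\frac1{2(1-t)}\Big)>0.$$
Write the noise as $\zeta+\sqrt t\,\xi'$. Here $\zeta$ and $\xi'$ are independent sequences of independent centered normal variables with variances $1-t$ and $1$.

For $z\in\mathbb R^{\mathbb N}$ define
$$H(z)=\big(\mathbf E[K(z+\sqrt t\,\xi')\,\xi'_j]\big)_{j\ge1}.$$
Bessel's inequality gives $\|H(z)\|\le1$. The Cameron–Martin formula, applied to $\xi'$, gives the directional derivative
$$\partial_v\beta(x)=-t^{-1/2}\,\mathbf E\langle H(x+\zeta),v\rangle.\tag{A.2}$$

Let $\mu$ be the law of $H(\zeta)$. For $R\ge R_0$, take $D$ from Lemma A.2.

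If $\|x\|\le R$, the density $L$ of the law of $x+\zeta$ with respect to the law of $\zeta$ satisfies
$$(\mathbf EL^{1+t})^{1/(1+t)}\le\exp\frac{tR^2}{2(1-t)}.$$
By Hölder's inequality, $H(x+\zeta)$ therefore lies in the set in (A.1) with probability at most
$$\exp\Big(\frac{tR^2}{2(1-t)}-\frac{t\lambda'R^2}{1+t}\Big)=e^{-c_1R^2}.$$
Thus (A.2) yields
$$|\partial_v\beta(x)|\le t^{-1/2}\Big(\|v\|_D+(2e^{-cR^2}+e^{-c_1R^2})\|v\|\Big).$$

Put $v=f-g$ and integrate along the segment from $g$ to $f$. Since $\|v\|\le2R$, we obtain (3.1) after decreasing $c$. For $R<R_0$, take $D$ empty and increase $C$. ∎

*Proof of Theorem 3.1, ii.* Choose $\eta\in(0,1/4)$ with $(1-4\eta)^2/2>\lambda$. Let $\psi_1,\dots,\psi_M$ be orthonormal and orthogonal to all $u_j$. Put $g_j=(1-\eta)R\psi_j$.

Let $\hat\jmath$ maximize $\langle y,\psi_i\rangle$ over $i$, and let $K$ reject when $\langle y,u_{\hat\jmath}\rangle>0$. Under $g_j+h$, the mean of $\langle y,\psi_i\rangle$ is at least $(1-2\eta)R$ for $i=j$ and at most $\eta R$ otherwise. Comparing these variables with $(1-3\eta)R$ gives
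$$\mathbf P(\hat\jmath\ne j)\le e^{-\eta^2R^2/2}+Me^{-(1-4\eta)^2R^2/2}\le2e^{-cR^2}.$$
The variable $\langle y,u_j\rangle$ is normal with mean $\langle h,u_j\rangle$ and variance one. This proves the second assertion.

For the first assertion, take $M=\lfloor e^{\lambda R^2}\rfloor$ and reject when $\max_i\langle y,\psi_i\rangle>(1-3\eta)R$. By the same bounds, the errors at $0$ and at all $g_j$ tend to zero uniformly as $R\to\infty$.

So (3.1), with any fixed constants, forces $\|\psi_j\|_D\ge1/(2CR)$ for all $j$ and large $R$. By Bessel's inequality,
$$\frac M{(2CR)^2}\le\sum_{u\in D}\sum_j\langle\psi_j,u\rangle^2\le|D|.$$
This excludes every exponent smaller than $\lambda$, and $\lambda<1/2$ was arbitrary. ∎

*Proof of Theorem 3.2, i.* Take $D$ from Theorem 3.1 with $\lambda=1$. By the assumption on $R$, the last term of (3.1) is at most $\varepsilon/2$. Put $\tau=\varepsilon/(2C)$, with $C$ from (3.1).

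Gaussian measures are log-concave [4], so $\beta$ is a log-concave function. Hence
$$G=\{g:\ \|g\|\le R,\ \beta(g)>\beta(0)-\varepsilon\}$$
is convex and contains zero.

Let $m=\lceil16R^2/\tau^2\rceil$. For every nonzero average $w$ of $m$ elements of $\pm D$, with repetitions allowed, put
$$v=\frac w{\sup_{g\in G}\langle g,w\rangle+\tau/2}.$$
There are at most $(2|D|)^m\le\exp(CR^4/\varepsilon^2)$ such vectors. If $\langle f,v\rangle\ge1$, then $f\notin G$. This is the second implication in (3.2).

Now let $\beta(f)\le\beta(0)-2\varepsilon$. By (3.1), $\|f-g\|_D\ge\tau$ for all $g\in G$. Map the convex set $f-G$ into $\mathbb R^D$ by taking inner products, and separate its image from the cube $(-\tau,\tau)^D$. We obtain a convex combination $h$ of elements of $\pm D$ with
$$\langle f-g,h\rangle\ge\tau\qquad\text{for all }g\in G.$$

The average of $m$ independent draws with the weights of this combination has mean squared distance at most $1/m$ from $h$. So some average $w$ satisfies $\|w-h\|\le\tau/(4R)$. Then $\langle f-g,w\rangle\ge\tau/2$ for all $g\in G$. Hence $w\neq0$ and $\langle f,v\rangle\ge1$. ∎

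*Proof of Theorem 3.2, ii.* Define $z$ by $\Phi(-z)=1/2-3\varepsilon$. Then $0<z\le10\varepsilon$. Put $k=\lceil R^4/(2z^2)\rceil$ and reject when $\sum_{j\le k}y_j^2>k$.

Let $\Pi$ be the projection onto $E_k$. By the central limit theorem, as $R\to\infty$,
$$\beta(f)=\Phi\big(-z\|\Pi f\|^2/R^2\big)+o(1)\tag{A.3}$$
uniformly in $\|f\|\le R$.

For large $R$, the last inequality of (3.2) fails on the ball of radius $R/4$ in $E_k$. Therefore $\|\Pi v_i\|\le4/R$ for all $i$.

The first inequality of (3.2) holds on the sphere of radius $R$ in $E_k$. So the caps $\{\langle f,v_i\rangle\ge1\}$ cover this sphere. Each has normalized area at most $e^{-k/32}$, and hence $N\ge e^{k/32}$. ∎

### A.3. Proof of Theorems of Section 4

For integers $n,l\ge1$, let $D_{n,l}$ be the dictionary of Theorem 3.1 for the test $K_n$, with $\lambda=1$ and $\rho^2=l/n$. Denote the constants of (3.1) by $C_0,c_0$. Define
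$$\mathcal D_q=\bigcup\{D_{n,l}:\ n^{1-2r}\le l\le q\}.$$
Then $|\mathcal D_q|\le q^{1+1/(1-2r)}e^q\le e^{Cq}$. Let $U$ be the corresponding enlarged Besov body. We will use the identity $2s(1-2r)=r$.

Given $A$ and $\varepsilon$, choose $B\ge4A^2$ with $C_0e^{-c_0B}\le\varepsilon/2$. Put
$$l=\lceil Bn^{1-2r}\rceil,\qquad\tau_0=\frac\varepsilon{2C_0\sqrt n}.$$
By (3.1), inequality (4.2) holds as soon as
$$\|f-f_1\|\le An^{-r},\qquad\|f-f_1\|_{\mathcal D_l}\le\tau_0.\tag{A.4}$$

*Proof of Theorem 4.1, i.* Start with $f_1=0$. While some $u\in\mathcal D_l$ satisfies $|\langle f-f_1,u\rangle|>\tau_0$, select it, and replace $f_1$ by the projection of $f$ onto the span of all selected vectors.

Each step lowers $\|f-f_1\|^2$ by more than $\tau_0^2$. The process therefore stops after at most $A^2n^{-2r}/\tau_0^2$ steps. At that point (4.1) and (A.4) hold.

We have $f_1\in\Sigma_q$ for some $q\le C(A,\varepsilon)n^{1-2r}$. For $q'<q$,
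$$(q'+1)^{2s}\operatorname{dist}(f_1,\Sigma_{q'})\le q^{2s}An^{-r}\le A\,C(A,\varepsilon)^{2s}.$$
For $q'\ge q$ the distance is zero. So $f_1\in\gamma U$ with $\gamma$ independent of $n$ and $f$. ∎

*Proof of Theorem 4.1, ii.* Put $\sigma_q=\|\tilde f_q\|$ and $a_q=(q+1)^{2s}\sigma_q$. The sequence $a_q$ is unbounded, while $\sigma_q$ is positive and decreases to zero.

Choose a sequence of indices $q\to\infty$ along which $a_{q+1}\ge a_q$ and $a_{q+1}\to\infty$. Along it, $q^{2s}\sigma_q\to\infty$.

Adding a multiple of an element of $\mathcal D_q$ to a point of $\Sigma_q$ gives a point of $\Sigma_{q+1}$. Therefore
$$\|\tilde f_q\|_{\mathcal D_q}^2\le\sigma_q^2-\sigma_{q+1}^2\le\sigma_q^2\Big(1-\Big(\frac{q+1}{q+2}\Big)^{4s}\Big)\le\frac{4s\,\sigma_q^2}q.$$

Put $n=\lfloor\sigma_q^{-1/r}\rfloor$ and $l'=\lceil n^{1-2r}\rceil$. Then
$$n^r\sigma_q\to1,\qquad n\sigma_q^2\le l',\qquad l'\to\infty,\qquad l'=o(q).$$
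In particular, $D_{n,l'}\subset\mathcal D_q$ eventually. Now (3.1) gives
$$|\beta(K_n,\tilde f_q)-\beta(K_n,0)|\le C_0\sqrt{4s\,l'/q}+C_0e^{-c_0l'}\to0.\qquad∎$$

*Proof of optimality in Theorem 4.1.* Let $k=\lceil k_n\rceil$ and reject when $n\sum_{j\le k}y_j^2>k$. The function $\beta(K_n,h)$ decreases with $\|\Pi h\|$.

As in (A.3), it tends to $1/2$ at $h=0$ and to a smaller limit when $\|\Pi h\|=n^{-r}/4$. For small fixed $\varepsilon$ and large $n$, (4.2) with $g=0$ thus forces $\|\Pi(f-f_1)\|\le n^{-r}/4$.

Consequently, an $n^{-r}/4$-net of $\gamma U$ projects to an $n^{-r}/2$-net of the ball of radius $n^{-r}$ in $E_k$. Comparing volumes gives $N(\gamma U,n^{-r}/4)\ge2^k$. It remains to note that $k\ge n^{r/s}$. ∎

*Proof of Theorem 4.2, i.* Here $s\le1/2$. On the span of $\mathcal D_q$, let $|w|_q$ be the norm whose unit ball is the convex hull of $\pm\mathcal D_q$. Put
$$V_q=\{w:\ \|w\|\le q^{-2s},\ |w|_q\le q^{1/2-2s}\}.$$
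Let $V$ be the closed convex hull of $\bigcup_qV_q$.

We first bound its entropy. The union bound gives
$$\mathbf P\Big(\sup_qq^{-1/2}\max_{u\in\mathcal D_q}|\langle u,\xi\rangle|>x\Big)\le\sum_q2e^{Cq-qx^2/2},$$
so this supremum has finite mean.

Put $Q=\delta^{-1/(2s)}$, and let $V'$ be the convex hull of $\bigcup_{q\le Q}V_q$. Since $1-2s\ge0$,
$$\mathbf E\sup_{w\in V'}\langle w,\xi\rangle\le CQ^{1-2s}.$$
Sudakov's inequality [13, Theorem 3.18] bounds $\delta\sqrt{\log N(V',\delta)}$ by an absolute multiple of this expectation. Hence $\log N(V',\delta)\le CQ^2=C\delta^{-1/s}$.

The remaining sets $V_q$ lie in the ball of radius $\delta$. So $V$ satisfies (2.1) and is compact.

We now construct $f_1$. Let $w_\tau$ attain
$$J(\tau)=\min_w\{\|f-w\|^2+2\tau|w|_l\}.$$
Varying $w$ along elements of $\mathcal D_l$ and along $w_\tau$ gives
$$\|f-w_\tau\|_{\mathcal D_l}\le\tau,\qquad\|f\|^2-\|w_\tau\|^2-\|f-w_\tau\|^2=2\tau|w_\tau|_l.$$

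Also $0\le J\le\|f\|^2$ and $J(\tau)-J(\tau/2)\ge\tau|w_\tau|_l$. Hence one of the values $\tau=2^{-i}\tau_0$, $0\le i<\lceil2A^2/\varepsilon\rceil$, satisfies $2\tau|w_\tau|_l\le\varepsilon n^{-2r}$.

For this $\tau$ put $f_1=w_\tau$. Then (A.4) and the approximate form of (4.1) hold. Finally, $\|f_1\|\le An^{-r}$ and $|f_1|_l\le C(A,\varepsilon)n^{1/2-2r}$. Thus $f_1\in\gamma V_l$ with $\gamma$ independent of $n$ and $f$. ∎

*Proof of Theorem 4.2, ii.* Put $\rho=n^{-r}$ and $M=\lfloor\exp(n\rho^2/100)\rfloor$. Reject when $\max_{j\le M}|y_j|>\rho/4$. The type I error tends to zero. So does the type II error, uniformly over signals with $\max_{j\le M}|\theta_j|\ge\rho/2$.

Suppose that a set with the stated properties exists. Let $V$ be its multiple corresponding to $A=1$ and $\varepsilon=1/2$. Apply (4.2) with $g=0$ to $f=\rho\phi_j$. For large $n$, we obtain $w_j\in V$ with $\langle w_j,\phi_j\rangle\ge\rho/2$ for every $j\le M$.

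Let $e_j$ be independent random signs, and put
$$e=\sum_{j\le M}e_j\phi_j,\qquad x=\frac1M\sum_{j\le M}e_jw_j\in V.$$
Then $\mathbf E\langle x,e\rangle\ge\rho/2$. Since $V$ is bounded, $\mathbf E\|x\|^2\le C/M$.

Let $\delta=\rho/(4\sqrt M)$, and let $x'$ be a point nearest to $x$ in a minimal $\delta$-net of $V$. Then $\mathbf E\langle x',e\rangle\ge\rho/4$ and $\mathbf E\|x'\|^2\le C/M$.

For any $N$ unit vectors $u$, Hoeffding's inequality gives $\mathbf E\max_u\langle u,e\rangle^2\le C\log(2N)$. Apply this to the normalized points of the net and use the Cauchy–Schwarz inequality. We get
$$\log(2N(V,\delta))\ge c\rho^2M=c'\rho^4\delta^{-2}=\delta^{-2+o(1)},$$
because $M$ grows faster than every power of $n$. Since $1/s<2$, this contradicts (2.1). ∎

### A.4. Proof of Theorems of Section 5

Averaging a test over permutations of the observations does not change its power, so we assume that $K$ is symmetric. Write $Ph=\int h\,dP$.

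For a probability measure $Q$, an integer $1\le m\le n$ and a tuple $z$ of $n-m$ points, put
$$h^Q_{m,z}(x)=\mathbf EK(z,x,X_2,\dots,X_m)-\mathbf EK(z,X_1,\dots,X_m),$$
where the $X_i$ are independent with law $Q$.

The variables $h^Q_{m,z}(X_i)$ are the first order Hoeffding projections of $K(z,X_1,\dots,X_m)$. They are orthogonal, and the variance of a test is at most $1/4$. Thus
$$|h^Q_{m,z}|\le1,\qquad Qh^Q_{m,z}=0,\qquad Q(h^Q_{m,z})^2\le\frac1{4m}.\tag{A.5}$$
We also use the telescoping identity
$$P^nK-Q^nK=\sum_{k=1}^n\big(P^{n-k}\otimes(P-Q)\otimes Q^{k-1}\big)K.\tag{A.6}$$

*Proof of Theorem 5.1.* Let $P_0$ be the uniform law and put $R^2=n\rho^2$. As before, we may assume that $R$ is large. Choose $\lambda'\in(1,\lambda)$ and decrease $a$ so that $(1-a)^{-2}<\lambda'$.

By (A.5), $H_m(z)=2\sqrt m\,h^{P_0}_{m,z}$ lies in the unit ball of $\mathbb L_2$. Apply Lemma A.2 to its law under $P_0^{n-m}$. Let $D$ be the union of the resulting $n$ dictionaries.

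Let $P,Q$ have densities $1+f$, $1+g$. Write $Q=aP_0+(1-a)Q'$, where $Q'$ has density $1+g/(1-a)$. Expanding $Q^{k-1}$ shows that the $k$th term of (A.6) equals
$$\mathbf E\,\frac{\langle H_m(Z),f-g\rangle}{2\sqrt m}.$$
Here $m-1$ is binomial with parameters $k-1$ and $a$. Given $m$, the tuple $Z$ has independent coordinates, $n-k$ of them with law $P$ and $k-m$ with law $Q'$.

The conditional density of $Z$ has second moment at most $\exp(R^2/(1-a)^2)$ under $P_0^{n-m}$. By (A.1) and the Cauchy–Schwarz inequality,
$$\mathbf E\big[\,|\langle H_m(Z),f-g\rangle|\ \big|\ m\big]\le\|f-g\|_D+3e^{-cR^2}\|f-g\|.$$

Furthermore, $\mathbf Em^{-1}=(1-(1-a)^k)/(ak)\le1/(ak)$. So the sum over $k$ of $\mathbf E(2\sqrt m)^{-1}$ is at most $\sqrt{n/a}$. Since $\sqrt n\|f-g\|\le2R$, this proves (3.1).

For the last assertion, let $\rho=n^{-r}$ and put
$$M=\lfloor(1+\rho^2)^n/2\rfloor,\qquad t=\frac{\rho^2}{1+\rho^2}.$$
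Take independent events $A_1,\dots,A_M\subset(0,1)$ of measure $t$. The functions $f_j=(t-\mathbf 1_{A_j})/(1-t)$ are orthogonal and have norm $\rho$.Reject when some $A_j$ contains no observation. This test has level at most $1/2$ and power one at every $f_j$. By (3.1) and Bessel's inequality, $|D|\ge cM/R^2$ for large $n$. Since $\log M\sim R^2$ and $\log n=o(R^2)$, no $\lambda<1$ is possible. ∎

*Proof of Theorem 5.2.* Take $D$ from Theorem 5.1 with $\lambda=2$ and $a=1/2$. The last term of (3.1) is at most $\varepsilon/2$. Put $\tau=\varepsilon/(4C\sqrt n)$, with $C$ from (3.1).

Let $\mathcal C=\{w:\int w=0,\ |w|\le1/4\}$, a closed convex set containing $f$. Start with $w=0$. Suppose that $\langle f-w,u\rangle>\tau$ for some $u\in\pm D$ or, when $w\ne0$, for $u=\pm w/\|w\|$. Then replace $w$ by the metric projection of $w+\tau u$ onto $\mathcal C$, and repeat.

Each step lowers $\|f-w\|^2$ by more than $\tau^2$. The number of possible final points is therefore at most
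$$(2|D|+3)^{\rho^2/\tau^2}\le\exp(Cn^2\rho^4/\varepsilon^2).$$
Let $W$ be the union of their spans.

If $\|w\|<\tau$, put $f_1=0$. Otherwise let $f_1$ be the projection of $f$ onto the line through $w$. In both cases (4.1) holds, $\|f_1-w\|\le\tau$, and $f_1=\kappa w$ with $0\le\kappa\le2$.

Thus $|f_1|\le1/2$, $|f-f_1|\le3/4$ and $\|f-f_1\|_D\le2\tau$. Applying (3.1) to the pairs $(f,f_1)$ and $(f-f_1,0)$ gives (4.3). ∎

For Theorem 5.3, put $\tau=\varepsilon^2/(64n)$. Note that $d\ge1$.

**Lemma A.3.** *For every $Q$ there are sets $\mathcal M_l(Q)$, $l\ge1$, each consisting of at most $e^{Cld}$ probability measures with bounded log-densities with respect to $Q$, such that the following holds. If*
$$n\,\mathrm{KL}(P\|Q)\le d\quad\text{and}\quad|\beta(K,P)-\beta(K,Q)|>\varepsilon,$$
*then, for some $l$ and some $Q'\in\mathcal M_l(Q)$,*
$$\mathrm{KL}(P\|Q')<\mathrm{KL}(P\|Q)-l\tau.$$

*Proof.* Let $\omega=(m,e,x_1,\dots,x_n)$. Under $\nu_P$ its components are independent: $m\in\{1,\dots,n\}$ has probabilities proportional to $m^{-1/2}$, $e$ is a random sign, and the $x_i$ have law $P$. Define $\nu_Q$ in the same way. Then $\mathrm{KL}(\nu_P\|\nu_Q)\le d$.

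Put $z=(x_1,\dots,x_{n-m})$, $h=h^Q_{m,z}$ and $t=e\varepsilon\sqrt{m/n}$. Define
$$\psi_\omega=th-\log Qe^{th},\qquad dQ_\omega=e^{\psi_\omega}\,dQ,\qquad F_P(\omega)=P\psi_\omega.$$
We have $|\psi_\omega|\le2$ and $F_P(\omega)=\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|Q_\omega)$.

First we show that $F_P$ is large with sufficient $\nu_Q$-probability. By (A.5) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$F_P\ge t\,Ph-\frac{\varepsilon^2}{4n}.$$
By (A.6), $\sum_m\mathbf E|Ph^Q_{m,Z}|>\varepsilon$, where $Z$ has law $P^{n-m}$. Since $\sum_mm^{-1/2}\le2\sqrt n$, it follows that $\nu_P|t\,Ph|\ge\varepsilon^2/(2n)$.

The sign $e$ is favorable with probability at least $1/2$. Hence $\nu_P(F_P)_+\ge\varepsilon^2/(8n)=8\tau$, and $T=\lfloor(F_P)_+/(2\tau)\rfloor$ satisfies $\nu_PT\ge3$.

Suppose that $\nu_Q\{T\ge l\}\le e^{-2ld}$ for all $l\ge1$. Then $\nu_Qe^{dT}\le2$, and the Donsker–Varadhan inequality gives
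$$3d\le\mathrm{KL}(\nu_P\|\nu_Q)+\log\nu_Qe^{dT}\le d+\log2,$$
which is false. Therefore, for some $l\ge1$,
$$\nu_Q\{F_P\ge2l\tau\}>e^{-2ld}.\tag{A.7}$$

Next we verify the assumptions of Lemma A.1 for the class $\{F_P:n\,\mathrm{KL}(P\|Q)\le d\}$, with $\delta=\tau/3$. The countability assumption holds because $\mathbb L_1(Q)$ is separable.

Given $P$ and points $\omega_1,\dots,\omega_N$, start with $S=Q$. While $|(P-S)\psi_{\omega_i}|>\delta$ for some $i$, multiply $S$ by $\exp(\pm\delta\psi_{\omega_i}/4)$, using the sign of this difference, and normalize.

By Hoeffding's lemma, each step lowers $\mathrm{KL}(P\|S)$ by more than $\delta^2/4-\delta^2/8=\delta^2/8$. So there are at most $J=8d/(n\delta^2)$ steps. The possible final measures $S$ give the required net. Since $d\ge\log(3n/\varepsilon)$, we have $1\le J\le e^{Cd}$.

For each $l$, apply Lemma A.1 with $\mu=\nu_Q$ and $p=e^{-2ld}$. Let $\mathcal M_l(Q)$ consist of the resulting measures $Q_{\omega_j}$. There are at most $e^{Cld}$ of them. If (A.7) holds, then
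$$\max_jF_P(\omega_j)\ge2l\tau-2\delta>l\tau.\qquad∎$$

*Proof of Theorem 5.3.* Call the passage from $Q$ to an element of $\mathcal M_l(Q)$ a step of length $l$. Let $\mathcal Q$ consist of the measures reachable from $P_0$ by steps of total length at most
$$L=\frac d{n\tau}=\frac{64d}{\varepsilon^2}.$$
There are at most $2^ke^{Ckd}$ paths of total length $k$. Hence $|\mathcal Q|\le\exp(Cd^2/\varepsilon^2)$.

Let $\ell(Q)$ be the least total length of a path to $Q$, and put $\pi(Q)=\tau\ell(Q)$. If $Q$ is a minimizer, comparison with $P_0$ gives
$$\mathrm{KL}(P\|Q)+\tau\ell(Q)\le d/n.$$

Suppose that $|\beta(K,P)-\beta(K,Q)|>\varepsilon$. Lemma A.3 supplies $l$ and $Q'\in\mathcal M_l(Q)$ with
$$\mathrm{KL}(P\|Q')+\tau(\ell(Q)+l)<\mathrm{KL}(P\|Q)+\tau\ell(Q)\le d/n.$$
Thus $\ell(Q)+l\le L$, so $Q'\in\mathcal Q$. This contradicts the minimality of $Q$. ∎
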